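# A SQUARE-ROOT LAW FOR THE LOCAL ORDER OF STRUCTURED SECANT METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider nonlinear systems whose Jacobian at a nonsingular solution is given exactly by a known model with $d$ parameters, as in the least-change secant theory of Martínez (Math. Comp. **59** (1992), 457–481). We assume a Hölder condition in the unknowns and a Lipschitz condition in the parameters. We prove that the best local R-order per function evaluation which can be guaranteed for all such models, in any number of unknowns, is $1+(1+o(1))\log d/\sqrt{8d}$. Only evaluations are counted. The method attaining this order is randomized, and the matching bound holds for all randomized methods. For linear models, the same order is attained by a deterministic method based on least-change updates. For linear models with independent rows and the least favorable computed part, we determine the logarithm of the optimal order within an asymptotic factor of two.

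## 1. INTRODUCTION

When a system $F(x)=0$, $F:\mathbb R^n\to\mathbb R^n$, has to be solved without derivatives, something is usually known about its Jacobian $J(x)$. It may be sparse, symmetric, a product of sparse factors, or partly computable. Structured secant methods use this knowledge to save evaluations of $F$. Dennis and Walker [6] gave a common local theory for many of them. Martínez [15] studied the more general iteration

$$x_{k+1}=x_k-\varphi(x_k,E_k)^{-1}F(x_k), \tag{1.1}$$

in which the Jacobian is modeled by a known function $\varphi$ of a parameter $E$ in a finite-dimensional space. In [16] he showed that this theory contains the main results of [6], and applied it to generalizations of the methods of Dennis and Li [5] and of Hart and Soul [13].

For an exact model, both theories conclude that convergence is Q-superlinear. This conclusion is the same whether the model has ten parameters or $n^2$, so it does not say what the structure is worth. A special case of that question is raised in [16, §5], which asks how performance changes when a column partition leaves $\nu$ rows undetermined.

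Known rates depend on the cost of learning the whole Jacobian. Without structure, Broyden's method converges $2n$-step quadratically [10], and orders of about $1+\log n/n$ per evaluation can be reached [3] (see [12] for a method with adjoints). For sparse matrices, $n$ can be replaced by the length of the longest row [19]; see [9] for general row subspaces. For a linear model with $d$ parameters, $d$ differences determine the matrix, which gives the order $1+(1+o(1))\log d/d$. A single unknown row shows that $d$ differences may be needed to determine it.

Recently, Amsel et al. [1] showed that a matrix in a $d$-dimensional linear family can be learned to accuracy $\alpha$ from $\tilde O(\sqrt{d\log(1/\alpha)})$ matrix-vector products. Their result requires products with the transpose, as they prove; see also [18] for sparse matrices in that setting. Evaluations of $F$ do not supply such products.

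In this paper we show that a square-root law nevertheless governs the solution of equations, and we find its constant. Suppose that the solution $x_*$ is nonsingular, that $J(x_*)=\varphi(x_*,E_*)$, and that the Hölder and Lipschitz conditions of §2 hold. Then the optimal local order per evaluation, in the worst case over models with $d$ parameters, is

$$1+(1+o(1))\,\frac{\log d}{\sqrt{8d}}\qquad(d\to\infty). \tag{1.2}$$

The model may be nonlinear, and $n$ is arbitrary. Symmetric matrices are, asymptotically, the worst structure.

The reason is that the Jacobian need not be learned. Either a random secant equation removes many degrees of freedom from the model, or most of the matrices which satisfy it differ from $J(x_*)$, approximately, by a matrix of low rank. An error of low rank can be corrected cheaply by rank-one updates which leave the model. Thus the structured matrix serves as a preconditioner, a role it also has in [15].

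Our results are asymptotic and refer to exact arithmetic. The orders are independent of $n$, but the constants and neighborhoods are not. For nonlinear models, the method attaining (1.2) searches a grid, and we make no claim about its arithmetic cost.

In §2 we give the assumptions and state the main theorem. In §3 we study the correction of low-rank errors. General models are treated in §4 and linear models in §5, where we also show that a nonsingular linear system from a $d$-dimensional affine family can be solved with at most $\sqrt{2d}+2$ products. In §6 we prove that (1.2) cannot be improved. In §7 we return to the structures of the Dennis-Li and Hart-Soul methods.

*Notation.* We write $|\cdot|$ for the Euclidean norm and the spectral norm, and $\#$ for cardinality. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros. Logarithms are natural. In the proofs, $K$ and the constants in $O(\cdot)$ may depend on the problem and on the fixed parameters of the algorithm, but not on the iteration.

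## 2. ASSUMPTIONS AND MAIN THEOREM

Fix $p\in(0,1]$. Let $\Omega\subset\mathbb R^n$ be open and convex, $F\in C^1(\Omega)$, and $J=F'$. A *model with $d$ parameters* is a continuous map $\varphi:\Omega\times D\to\mathbb R^{n\times n}$, where $D\subset\mathbb R^d$ is open and bounded.

**Assumption 1.** There are $x_*\in\Omega$ and $L>0$ such that $F(x_*)=0$, $J_*=J(x_*)$ is nonsingular, and $|J(x)-J_*|\le L|x-x_*|^p$ on $\Omega$.

**Assumption 2.** There is $E_*\in D$ such that, on $\Omega\times D$,

$$|\varphi(x,E)-J_*|\le L\,(|x-x_*|^p+|E-E_*|).$$

Assumption 2 corresponds to the case $r_*=0$ of [16]. We do not need the linear manifolds of secant parameters assumed there. Some regularity in $E$ is indispensable, since a Peano curve describes a whole ball of matrices with one parameter.

Put $\beta=|J_*^{-1}|$. Assumption 1 gives

$$|F(z)-F(x)-J_*(z-x)|\le L|z-x|\max\{|x-x_*|,|z-x_*|\}^p \tag{2.1}$$

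and, for $x$ near $x_*$,

$$|x-x_*|\le2\beta|F(x)|,\qquad |F(x)|\le 2|J_*|\,|x-x_*|. \tag{2.2}$$

A *method* is a measurable rule which chooses points $w_1,w_2,\dots$ where $F$ is evaluated. It may use the model, $p$, a starting pair $(x_0,E_0)$, the values already obtained, and a random seed. A method that stops repeats its last point. Define

$$\kappa^-=\liminf_{i\to\infty}\frac1i\log\log\frac1{|w_i-x_*|},\qquad \kappa^+=\limsup_{i\to\infty}\frac1i\log\log\frac1{|w_i-x_*|},$$

where the double logarithm is taken as $0$ if the error exceeds $1/e$. For a convergent run, $\exp\kappa^-$ is the R-order per evaluation. All evaluations count, including those made for differences.

We say that $\varphi$ *admits the index* $\kappa$ if some method has the following property. Whenever Assumptions 1 and 2 hold, $\kappa^-\ge\kappa$ with probability one for each starting pair in some neighborhood of $(x_*,E_*)$. Let $\kappa(\varphi)$ be the supremum of the admitted indices. Let $\kappa_d$ be the infimum of $\kappa(\varphi)$ over all $n$ and all models with at most $d$ parameters.

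**Theorem 2.1.** *For each fixed $p\in(0,1]$,*

$$\kappa_d=(1+o(1))\,\frac{\log d}{\sqrt{8d}}\qquad(d\to\infty).$$

The proof is completed in §6.

## 3. CORRECTION OF AN ERROR OF LOW RANK

Our methods work in cycles. Let $x$ be the point at which a cycle starts, and $f=|F(x)|$. We stop if a zero of $F$ is found, so we may suppose that all residuals are nonzero. For unit vectors $u$, define

$$\Delta(u)=\frac{F(x+fu)-F(x)}{f}.$$

Each difference costs one evaluation. By (2.1) and (2.2),

$$\Delta(u)=J_*u+O(f^p). \tag{3.1}$$

The following algorithm takes $m$ steps from $x$, given a matrix $B$ and a tolerance $\omega$. Its updates are of the projected type of Gay and Schnabel [11]. The use of one Jacobian approximation for many steps is classical (see [3]).

**Algorithm 3.1.** Set $\xi=x$, $H=B$, $P=0$.

*Step 1.* Compute $s=-H^{-1}F(\xi)$ and $v=(I-P)s$.

*Step 2.* If $|v|>\omega|F(\xi)|$, set $z=v/|v|$,

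$$H\leftarrow H+(\Delta(z)-Hz)z^T,\qquad P\leftarrow P+zz^T,$$

and go to Step 1.

*Step 3.* Replace $\xi$ by $\xi+s$ and evaluate $F(\xi)$. If this has been done $m$ times, return $\xi$. Otherwise go to Step 1.

**Lemma 3.1.** *Let Assumption 1 hold, and fix $m\ge1$ and $c>0$. There are $\omega_0,K>0$ such that, if*

$$|x-x_*|\le\omega_0,\qquad f^p\le\omega\le\omega_0,\qquad |B-J_*|\le 1/(4\beta),$$

*then Algorithm 3.1 is well defined and has the following properties.*

(a) *All points at which $F$ is evaluated lie within $Kf$ of $x_*$, and each execution of Step 3 multiplies $|F(\xi)|$ by at most $K\omega\le\frac12$.*

(b) *If $\sigma_{r+1}(B-J_*)\le c\,\omega$, at most $r+3m$ evaluations are used.*

*Proof.* The vectors $z_1,z_2,\dots$ produced in Step 2 are orthonormal, so there are at most $n$ of them. Let $H_j,P_j$ be the matrices after $j$ updates. Then $H_{j-1}z_j=Bz_j$, and by (3.1)

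$$H_j=B+(J_*-B)P_j+O(f^p). \tag{3.2}$$

For small $\omega_0$ this gives $|H_j-J_*|\le1/(2\beta)$ and $|H_j^{-1}|\le2\beta$.

Suppose inductively that $|F(\xi)|\le f$ and $|\xi-x_*|\le2\beta f$. Then $|s|\le2\beta|F(\xi)|$. By (2.1) and (3.2),

$$F(\xi+s)=(J_*-H)s+O(f^p|s|)=(J_*-B)v+O(f^p|s|).$$

In Step 3 we have $|v|\le\omega|F(\xi)|$, so $|F(\xi+s)|\le K\omega|F(\xi)|$. With (2.2), this continues the induction and proves (a).

To prove (b), call $j$ *inner* if $z_j$ and $z_{j+1}$ are produced at the same point $\xi$. At most $m$ indices are not inner, and Step 3 uses $m$ evaluations. So it suffices to show that the number $\ell$ of inner indices is at most $r+m$.

Let $\alpha_j$ be the value of $|v|$ when $z_j$ is produced. Put $y_j=\Delta(z_j)-Bz_j$ and $g_j=H_j^{-1}y_j$. The vectors $g_j$ are bounded. For inner $j$, let $s=-H_{j-1}^{-1}F(\xi)$ and $s'=-H_j^{-1}F(\xi)$. Since $H_j=H_{j-1}+y_jz_j^T$ and $z_j^Ts=\alpha_j$, we have $s'-s=-\alpha_jg_j$. Also $(I-P_j)s=0$. Therefore

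$$(I-P_j)g_j=-\frac{\alpha_{j+1}}{\alpha_j}\,z_{j+1}.$$

It follows that the $\ell\times\ell$ matrix $T=(z_{i+1}^Tg_j)$, with $i,j$ inner, is triangular, with diagonal entries $-\alpha_{j+1}/\alpha_j$.

At each point $\xi$ the product of these ratios telescopes, and all the $\alpha_j$ involved lie between $\omega|F(\xi)|$ and $2\beta|F(\xi)|$. Hence, for $\omega_0\le2\beta$,

$$|\det T|\ge(\omega/2\beta)^m. \tag{3.3}$$

On the other hand, $Bg_j=y_j-(H_j-B)g_j$, so (3.1) and (3.2) give

$$g_j=B^{-1}(J_*-B)(z_j-P_jg_j)+O(f^p).$$

Thus $\sigma_1(T)=O(1)$ and $\sigma_{r+1}(T)=O(\omega)$. If $\ell>r+m$, then $|\det T|=O(\omega^{m+1})$, which contradicts (3.3) for small $\omega_0$. $\square$

The comparison of a triangular determinant with singular values is familiar from the analysis of GMRES [17]. What matters here is that the rank $r$ is paid for once in a cycle of $m$ steps. The algorithm does not need to know $r$.

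## 4. LOCAL CONVERGENCE FOR GENERAL MODELS

We now choose the matrix $B$. Fix $\theta\in(0,1)$, put $\gamma=1-\theta$, and fix a positive integer $N$ with

$$\gamma N^2>2d. \tag{4.1}$$

Let $B_0=\varphi(x_0,E_0)$. In a cycle starting at $x$, put

$$\lambda=f^{p/2},\qquad\omega=\lambda^\theta,$$

and call $E\in D$ *admissible* if $|\varphi(x,E)-B_0|\le1/(5|B_0^{-1}|)$.

**Algorithm 4.1** (one cycle).

*Step 1.* Let $\mathcal N_0$ be the set of admissible points of the grid $(\lambda/|\log\lambda|)\,\mathbb Z^d$.

*Step 2.* For $t=1,\dots,N$, draw $u_t$ independently and uniformly from the unit sphere, and set

$$\mathcal N_t=\{E\in\mathcal N_{t-1}:\ |\varphi(x,E)u_t-\Delta(u_t)|\le\lambda\}.$$

Leave the loop at the first $t$ for which

$$\#\mathcal N_t\ge\lambda^{\gamma(N-t+1/2)}\,\#\mathcal N_{t-1}. \tag{4.2}$$

*Step 3.* Draw $E$ uniformly from $\mathcal N_t$. Run Algorithm 3.1 with $B=\varphi(x,E)$. Its output starts the next cycle.

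Elimination of candidates from a net is also used in [1], and the comparison of covering numbers with small-ball probabilities is standard in embedding theory [20]. The test (4.2) has a different purpose. It detects that a typical survivor is close to $J_*$ up to a matrix of low rank, although it may be far from $J_*$ in norm.

**Lemma 4.1.** *Let Assumptions 1 and 2 hold. If $(x_0,E_0)$ is close enough to $(x_*,E_*)$, and $x$ to $x_*$, then all $\mathcal N_t$ are nonempty, (4.2) holds for some $t\le N$, and $|B-J_*|\le1/(4\beta)$. Moreover, if $t$ is the index at which the loop is left,*

$$\Pr\{\sigma_{N-t+1}(B-J_*)>\omega\}\le K\lambda^{\gamma/2}.$$

*Proof.* By Assumption 2, $B_0$ is as close to $J_*$ as we wish. So every admissible $E$ satisfies $|\varphi(x,E)-J_*|\le1/(4\beta)$.

Let $E'$ be a grid point nearest to $E_*$. For small $\lambda$ it lies in $D$, and

$$|\varphi(x,E')-J_*|=O(\lambda^2+\lambda/|\log\lambda|).$$

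Hence $E'$ is admissible and, by (3.1), passes every test in Step 2. So no $\mathcal N_t$ is empty.

We have $\sum_{t=1}^N(N-t+\frac12)=N^2/2$. If (4.2) failed for every $t$, we would obtain

$$1\le\#\mathcal N_N<\lambda^{\gamma N^2/2}\,\#\mathcal N_0\le K\lambda^{\gamma N^2/2-d}|\log\lambda|^d.$$

By (4.1), this is false for small $\lambda$.

For the last assertion, suppose that $\sigma_k(M)>\omega$. Then $|Mu|$ is at least $\omega$ times the length of the projection of $u$ on a fixed $k$-dimensional subspace. For $u$ uniform on the sphere, this projection has a bounded density near $0$. So, for fixed $a>0$ and small $\lambda$,

$$\Pr\{|Mu|\le a\lambda\}\le K(\lambda/\omega)^k=K\lambda^{\gamma k}. \tag{4.3}$$

Fix $t$, and let $\mathcal B_t$ be the set of $E\in\mathcal N_t$ with $\sigma_{N-t+1}(\varphi(x,E)-J_*)>\omega$. By (3.1), every $E\in\mathcal N_t$ satisfies $|(\varphi(x,E)-J_*)u_t|\le2\lambda$. Thus (4.3) gives

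$$\mathbb E\,[\#\mathcal B_t\mid u_1,\dots,u_{t-1}]\le K\lambda^{\gamma(N-t+1)}\,\#\mathcal N_{t-1}.$$

By (4.2), the probability of leaving the loop at $t$ and then drawing a member of $\mathcal B_t$ is at most

$$\mathbb E\left[\frac{\#\mathcal B_t}{\lambda^{\gamma(N-t+1/2)}\,\#\mathcal N_{t-1}}\right]\le K\lambda^{\gamma/2}.$$

Summation over $t$ finishes the proof. $\square$

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. There are $\varepsilon,\delta>0$ such that, if $|x_0-x_*|\le\varepsilon$ and $|E_0-E_*|\le\delta$, the cycles of Algorithm 4.1 are well defined and the iterates $\xi$ converge Q-superlinearly to $x_*$. With probability one,*

$$\kappa^-\ge\frac{\log(1+mp\theta/2)}{N+3m}. \tag{4.4}$$

*Consequently, $\kappa_d\ge(1-o(1))\log d/\sqrt{8d}$.*

*Proof.* Let $f_k$ be the residual norm at the start of cycle $k$, and put $\rho=1+mp\theta/2$. By (2.2) and induction, Lemmas 4.1 and 3.1(a) apply to every cycle, whatever the random draws. They give $f_{k+1}\le f_k/2$ and $f_{k+1}\le Kf_k^{\rho}$. Hence $\log(1/f_k)\ge a\rho^k$ for some $a>0$ and all large $k$. Since $\omega\to0$, Lemma 3.1(a) and (2.2) also give Q-superlinear convergence.

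The exceptional event of Lemma 4.1 has probability $O(2^{-kp\gamma/4})$ in cycle $k$. By the Borel-Cantelli lemma, it almost surely occurs only finitely often. Every other cycle costs at most $t+(N-t)+3m=N+3m$ evaluations, by Lemma 3.1(b). So the $i$th evaluation belongs to a cycle $k\ge i/(N+3m)-k_0$, where $k_0$ is almost surely finite. It is made within $Kf_k$ of $x_*$, and (4.4) follows.

Finally, take $\theta=1/\log d$, $m=\lceil\sqrt d/\log d\rceil$, and $N=\lfloor\sqrt{2d/\gamma}\rfloor+1$. The numerator of (4.4) is then $(\frac12+o(1))\log d$, and the denominator is $(1+o(1))\sqrt{2d}$. $\square$

At the price of a factor $\sqrt2$ in the index, the grid can be replaced by any approximate solution of the secant equations.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and let $\varphi(x,\cdot)$ have Lipschitz constant $L$ for all $x$. Put $t=\lceil\sqrt{d/\gamma}\,\rceil$. In each cycle, draw $u_1,\dots,u_t$, choose any admissible $E$ with*

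$$|\varphi(x,E)u_i-\Delta(u_i)|\le\lambda,\qquad i=1,\dots,t,$$

*and run Algorithm 3.1 with $B=\varphi(x,E)$. Then the local convergence assertions of Theorem 4.2 hold, with $2t$ in place of $N$ in (4.4).*

*Proof.* For small $\lambda$, $E_*$ is a possible choice. Cover $D$ by $O(\lambda^{-d})$ balls of radius $\lambda$ with centers in $D$. If $\sigma_{t+1}(B-J_*)>2\omega$, then some center $E'$ satisfies $\sigma_{t+1}(\varphi(x,E')-J_*)>\omega$ and

$$|(\varphi(x,E')-J_*)u_i|\le(L+2)\lambda,\qquad i=1,\dots,t.$$

By (4.3), this has probability $O(\lambda^{\gamma t(t+1)-d})$, and the exponent is positive. We conclude as in Theorem 4.2, using Lemma 3.1 with $r=t$ and $c=2$. $\square$

## 5. LOCAL CONVERGENCE FOR LINEAR MODELS

We now consider the direct models of Dennis and Walker,

$$\varphi(x,E)=C(x)+E,\qquad E\in\mathcal S, \tag{5.1}$$

where $C$ is the computed part and $\mathcal S\subset\mathbb R^{n\times n}$ is a subspace of dimension $d$, with the Frobenius norm. For $U\in\mathbb R^{n\times t}$, $t\ge0$, let

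$$\mathcal S_U=\{E\in\mathcal S: EU=0\},\qquad W_U=\sum_{E\in\mathcal S_U}\operatorname{range}E.$$

Define

$$\tau=\tau(\mathcal S)=\min_{t,\,U}\,(t+\dim W_U).$$

**Lemma 5.1.** *We have $\tau(\tau-1)\le2d$. In particular, $\tau\le\sqrt{2d}+1$.*

*Proof.* Put $\mathcal S_0=\mathcal S$. For $t\ge1$, choose $u_t$ so that $r_t=\dim(\mathcal S_{t-1}u_t)$ is maximal, and let $\mathcal S_t=\{E\in\mathcal S_{t-1}:Eu_t=0\}$. Then $\sum_t r_t\le d$.

We claim that every $E\in\mathcal S_t$ has its range in $\mathcal S_{t-1}u_t$. The argument is that of Flanders [8]. Take $M_1,\dots,M_{r_t}\in\mathcal S_{t-1}$ such that the $M_iu_t$ are independent, and suppose that $Ev$ is not in their span. For small $a\ne0$, the vectors $M_i(u_t+av)$ and $E(u_t+av)=aEv$ are then independent. This contradicts the maximality of $r_t$.

Hence $\tau\le t+r_t$ for all $t\ge1$, and $d\ge\sum_{t=1}^{\tau-1}(\tau-t)=\tau(\tau-1)/2$. $\square$

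Fix $U=(u_1,\dots,u_t)$, with unit columns, at which $\tau$ is attained.

**Algorithm 5.1** (cycle $k$, starting at $x$).

*Step 1.* Compute $Y=(\Delta(u_1),\dots,\Delta(u_t))$.

*Step 2.* Among the minimizers of $\|(C(x)+E)U-Y\|_F$ over $E\in\mathcal S$, let $E_{k+1}$ be the one nearest to $E_k$.

*Step 3.* Run Algorithm 3.1 with $B=C(x)+E_{k+1}$ and $\omega=f^p$.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold for the model (5.1). If $(x_0,E_0)$ is close enough to $(x_*,E_*)$, Algorithm 5.1 is well defined, its iterates converge Q-superlinearly to $x_*$, and*

$$\kappa^-\ge\frac{\log(1+mp)}{\tau+3m}.$$

*For $m=\lceil\tau/\log\tau\rceil$, the right-hand side is $(1+o(1))\log\tau/\tau$ as $\tau\to\infty$.*

*Proof.* Let $\Lambda E=EU$ for $E\in\mathcal S$, let $\Lambda^+$ be the pseudoinverse of $\Lambda$, and let $\Pi$ be the orthogonal projection of $\mathcal S$ onto $\mathcal S_U$. Then

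$$E_{k+1}=\Pi E_k+\Lambda^+(Y-C(x)U),$$

and so $\Pi E_k=\Pi E_0$ for all $k$. By (3.1) and Assumption 2, $Y-C(x)U=\Lambda E_*+O(f^p)$. Therefore

$$B-J_*=\Pi(E_0-E_*)+O(f^p).$$

The first term is small and has rank at most $\dim W_U=\tau-t$. By Lemma 3.1, each cycle costs at most $\tau+3m$ evaluations and gives $f_{k+1}\le\min\{f_k/2,\,Kf_k^{1+mp}\}$. The conclusion follows as in Theorem 4.2. $\square$

By Lemma 5.1, this deterministic method reaches at least the order (1.2) for every linear model, with a suitable $m$. For linear equations there is an exact statement, with no locality assumption.

**Theorem 5.3.** *Let $A$ be any nonsingular matrix in a known affine family $C+\mathcal S$ of dimension $d$. Then $Ax=b$ can be solved with at most $\tau+1\le\sqrt{2d}+2$ products $u\mapsto Au$.*

*Proof.* Compute $AU$, and choose a nonsingular $B\in C+\mathcal S$ with $BU=AU$. One exists, because $A$ is such a matrix. The solution satisfies $Bx=b-(A-B)x$, so it lies in the known subspace $B^{-1}(\operatorname{span}\{b\}+W_U)$. This subspace has dimension at most $\tau-t+1$, and the products of $A$ with a basis of it determine $x$. $\square$

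## 6. OPTIMALITY OF THE ORDER

Let $h\ge2$. We consider maps $G:\mathbb R^h\to\mathbb R^h$ in two settings. The second is needed in §7.

**(S)** The Jacobian of $G$ is symmetric. A query is a point $w$, and the answer is $G(w)$.

**(R)** The Jacobian is unrestricted. A query consists of $h$ points $w^1,\dots,w^h$, and the answer is $(G_1(w^1),\dots,G_h(w^h))$.

We regard (S) as having $w^1=\dots=w^h$. Let $\mathcal H$ be the space of symmetric $h\times h$ matrices in case (S), and of all $h\times h$ matrices in case (R), with the Frobenius inner product.

We begin with linear equations. As in [2, 7], we use the randomness left in a matrix after some products have been seen. The comparison of a function with its derivative at a Gaussian point follows an idea of Kane [14].

**Lemma 6.1.** *Let $\bar A\in\mathcal H$, $|\bar A-I|\le\frac18$, $b\in\mathbb R^h$, and $0<\eta<1$. Let $A=\bar A+\eta M$, where $M$ is standard Gaussian in $\mathcal H$. Suppose that queries $(u_t^1,\dots,u_t^h)$, $t=1,\dots,h-1$, are made adaptively to the map $u\mapsto Mu$. Then, outside an event of probability at most $24h^7\eta$, the inequality $|\eta M|\le\frac18$ implies that $z=A^{-1}b$ satisfies*

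$$|z-u_t^i|\ge\eta^{2h-2}|z|\qquad\text{for all }t,i.$$

*Proof.* Let $Q_t^i$ be the projection onto the orthogonal complement of $u_1^i,\dots,u_t^i$, and put $\mu_t=\min_i|Q_t^iz|$. Thus $\mu_0=|z|$. It suffices to show, for each $i$ and each $t=0,\dots,h-2$, that the event

$$|\eta M|\le\tfrac18,\qquad |Q_{t+1}^iz|<\eta^2\mu_t \tag{6.1}$$

has probability at most $24h^5\eta$.

Condition on the first $t$ answers. They determine the first $t+1$ queries. The matrix $M$ is now a fixed matrix plus a standard Gaussian element of the subspace $\mathcal H_t\subset\mathcal H$ on which the first $t$ answers vanish. In case (S), $\mathcal H_t$ consists of the symmetric $H$ with $H=Q_tHQ_t$. In case (R), it consists of the $H$ whose $l$th row lies in the range of $Q_t^l$ for every $l$.

Fix a unit vector $v$ in the range of $Q_{t+1}^i$, and put $\psi(M)=v^TA^{-1}b$. Then $|\psi|\le|Q_{t+1}^iz|$. The derivative of $\psi$ in the direction $H$ is $-\eta\,a^THz$, where $a=A^{-T}v$. On the event (6.1) we have $|A-I|\le\frac14$, and so $|a-v|\le\frac13$.

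Let $\nabla\psi$ be the gradient in $\mathcal H_t$. In case (S), it is the symmetric part of $-\eta(Q_ta)(Q_tz)^T$. Its norm is at least $\eta|Q_ta|\mu_t/\sqrt2$, and $|Q_ta|\ge v^Ta\ge\frac23$. In case (R), its $l$th row is $-\eta a_l(Q_t^lz)^T$, so its norm is at least $\frac23\eta\mu_t$. In both cases, (6.1) implies

$$|\psi|<3\eta\,\|\nabla\psi\|_F .$$

Hence $|\psi|<3h\eta\,|\partial\psi/\partial y|$ for one of the at most $h^2$ coordinates $y$ in a fixed orthonormal basis of $\mathcal H_t$.

Fix the other coordinates. If the last inequality holds anywhere on the resulting line, then $\psi$ is a nonzero rational function of $y$, with at most $2h$ complex zeros and poles $\zeta$, counted with multiplicity. Since $\psi'/\psi=\sum\pm(y-\zeta)^{-1}$, the inequality forces $y$ to lie within $6h^2\eta$ of some $\zeta$. The set of such real $y$ has length, and hence Gaussian measure, at most $24h^3\eta$. Summing over the coordinates gives the required bound. $\square$

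We next place an independent copy of this problem at each of infinitely many scales. Successive modification of a function near its zero is a classical device for bounding orders; compare [4].

**Theorem 6.2.** *In either setting, and for every method, there is a $C^2$ map $G$ with bounded second derivatives, with $|G'-I|\le\frac14$, and with a zero $z_*$, for which the following holds. There is a sequence of starting pairs in $\mathbb R^h\times\mathcal H$, converging to $(z_*,G'(z_*))$, from each of which, with probability one,*

$$\limsup_{i\to\infty}\frac1i\log\log\frac1{\epsilon_i}\le\frac{\log(6h)}{h-1}. \tag{6.2}$$

*Here $\epsilon_i$ is the least distance from $z_*$ to a point of the $i$th query.*

*Proof.* We first construct a random map. Take $R_0>0$ small and a unit vector $b$, and put

$$R_{j+1}=R_j^{6h},\qquad\eta_j=R_j^3,\qquad b_j=\eta_jb.$$

Let $M_0,M_1,\dots$ be independent standard Gaussian elements of $\mathcal H$, independent of the seed. By Markov's inequality, the event

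$$\mathcal G=\{|M_j|\le1/R_j\text{ for all }j\}$$

has positive probability. On $\mathcal G$, define $A_0=I$, $c_0=0$, and

$$A_{j+1}=A_j+\eta_jM_j,\qquad c_{j+1}=c_j+A_{j+1}^{-1}b_j.$$

For small $R_0$ we have $|A_j-I|\le\frac18$, $|\eta_jM_j|\le\frac18$, and

$$\tfrac45\eta_j\le|c_{j+1}-c_j|\le\tfrac43\eta_j. \tag{6.3}$$

So the open balls $V_j$ with center $c_j$ and radius $R_j$ are nested, and $c_j$ tends to a point $z_*$ with $|z_*-c_j|\le R_j/4$.

Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ on the ball of radius $\frac12$. Writing $u=x-c_j$, define

$$\Gamma_j(x)=\begin{cases}\nabla\big[\chi(u/R_j)\,(\tfrac12\eta_ju^TM_ju-b_j^Tu)\big]&\text{in case (S)},\\[2pt] \chi(u/R_j)\,(\eta_jM_ju-b_j)&\text{in case (R)},\end{cases}$$

and let $G(x)=x+\sum_j\Gamma_j(x)$. On $\mathcal G$, the derivatives of $\Gamma_j$ of order $k\le2$ are $O(R_j^{3-k})$. Hence $G$ has the stated smoothness and bounds, and $G'$ is symmetric in case (S). Near $z_*$,

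$$\Gamma_j(x)=A_{j+1}(x-c_{j+1})-A_j(x-c_j).$$

Summation gives $G(z_*)=0$ and $G'(z_*)=\lim A_j$. The starting pairs will be $(c_s,A_s)$, $s=0,1,\dots$.

Fix $s$ and $j\ge s$. Condition on the seed and on values of $M_0,\dots,M_{j-1}$ which satisfy the bounds in $\mathcal G$. This fixes the starting pair, $A_j$, and $V_j$. Run the method on the truncated map $G^j(x)=x+\sum_{l\le j}\Gamma_l(x)$, which is defined for every $M_j$.

Say that a query *meets* a ball if one of its points lies in it. The answer to a query which does not meet $V_j$ does not involve $M_j$. The answer to any other query is determined by the numbers $(M_ju^i)_i$, where $u^i=w^i-c_j$. Thus Lemma 6.1 applies to the first $h-1$ queries which meet $V_j$, with $z=c_{j+1}-c_j$. (If there are fewer, we append zero vectors.)

By (6.3), outside an event of probability $24h^7\eta_j$, the bound $|M_j|\le1/R_j$ implies that all points of these queries are at distance at least

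$$\tfrac45\eta_j^{2h-1}>\eta_j^{2h}=R_{j+1}$$

from $c_{j+1}$. So none of these queries meets $V_{j+1}$.

On $\mathcal G$ we have $G=G^j$ outside $V_{j+1}$. The runs on $G$ and $G^j$ therefore make the same queries up to and including the first which meets $V_{j+1}$. Let $T_j\le\infty$ be the index of the first query to $G$ which meets $V_j$. Since $\sum\eta_j<\infty$, the Borel-Cantelli lemma shows that, almost surely on $\mathcal G$,

$$T_{j+1}\ge T_j+h-1\qquad\text{for all large }j.$$

If $i<T_j$, then $\epsilon_i\ge R_j/2$. Since $\log\log(2/R_j)=j\log(6h)+O(1)$, we obtain (6.2).

This holds almost surely on $\mathcal G$ for all $s$ at once. By Fubini's theorem, there is a fixed sequence $(M_j)$ in $\mathcal G$ for which it holds for almost every seed. $\square$

*Proof of Theorem 2.1.* Theorem 4.2 gives the lower estimate of $\kappa_d$. For the upper estimate, let $h$ be the largest integer with $h(h+1)/2\le d$, so that $\sqrt{2d}-2<h\le\sqrt{2d}$. Take $\Omega=\mathbb R^h$ and $\varphi(x,E)=E$, where $E$ ranges over the symmetric matrices with $|E-I|<\frac12$. The map of Theorem 6.2 in case (S) satisfies Assumptions 1 and 2, because its Jacobian is bounded and Lipschitz continuous. Hence

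$$\kappa_d\le\frac{\log(6h)}{h-1}=(1+o(1))\,\frac{\log d}{\sqrt{8d}}.\qquad\square$$

*Remark.* Theorem 5.3 is also nearly sharp in $d$. A vector returned after $h-2$ products can be regarded as the last query in Lemma 6.1. Taking $\eta$ small, we see that symmetric systems need at least $h-1>\sqrt{2d}-3$ products in the worst case.

## 7. THE SECANT-FINITE DIFFERENCE AND HART-SOUL STRUCTURES

We say that $\mathcal S$ has *independent rows* if it consists of all matrices whose $i$th row lies in a given subspace $\mathcal R_i$, $i=1,\dots,n$. Every sparsity pattern has this form. So does the generalized Hart-Soul structure of [16, §6], where $\mathcal R_i$ is spanned by the $i$th rows of the identity and of the lower-order difference operators. Put

$$d_i=\dim\mathcal R_i,\qquad\nu(q)=\#\{i:d_i>q\}.$$

**Theorem 7.1.** *Let $\mathcal S$ have independent rows. Then*

$$\tau=\min_{q\ge0}\,(q+\nu(q)). \tag{7.1}$$

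*Every model (5.1) with this $\mathcal S$ has $\kappa(\varphi)\ge(1-o(1))\log\tau/\tau$ as $\tau\to\infty$. If $\tau\ge3$, there are a constant computed part $C$ and a ball $D\subset\mathcal S$ for which*

$$\kappa(\varphi)\le\frac{2\log(6\tau)}{\tau-2}. \tag{7.2}$$

*Proof.* Let $U$ have $q$ columns. The space $W_U$ is spanned by the coordinate vectors $e_i$ for which some nonzero row in $\mathcal R_i$ annihilates $U$. Such a row always exists if $d_i>q$. For generic $U$, it exists for no $i$ with $d_i\le q$. This proves (7.1), and the lower estimate is Theorem 5.2.

Order the equations so that $d_1\ge\dots\ge d_n$, and let $h$ be the largest $i$ with $d_i\ge i$. Then $\nu(h)\le h$, while $\nu(q)\ge h$ for $q<h$. So $h\le\tau\le2h$, and $h\ge2$.

Choose $Z\in\mathbb R^{n\times h}$ such that multiplication by $Z$ maps $\mathcal R_i$ onto the row vectors of length $h$, for each $i\le h$. A generic $Z$ has this property. There are then matrices $\Pi_i\in\mathbb R^{h\times n}$, with rows in $\mathcal R_i$, such that $\Pi_iZ=I$. Let $C$ have its first $h$ rows equal to zero and its kernel equal to the range of $Z$. Given $G$ as in Theorem 6.2, case (R), define

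$$F_i(x)=G_i(\Pi_ix)\quad(i\le h),\qquad F_i(x)=(Cx)_i\quad(i>h).$$

Then $J(x)\in C+\mathcal S$ for every $x$, and $x_*=Zz_*$ is a zero of $F$. If $J(x_*)v=0$, then $v=Zy$ and $G'(z_*)y=0$, so $v=0$. Thus Assumptions 1 and 2 hold, with a ball $D$ which does not depend on $G$.

A method for $F$ defines a method for $G$ in setting (R). An evaluation at $x$ becomes the query $(\Pi_1x,\dots,\Pi_hx)$. The starting pair $(c,A)$ corresponds to $x_0=Zc$ and to the matrix $E_0$ with rows $e_i^TA\Pi_i$ for $i\le h$ and zero rows otherwise.

Since $|\Pi_ix-z_*|\le|\Pi_i|\,|x-x_*|$, Theorem 6.2 gives a system $F$ for which $\kappa^+\le\log(6h)/(h-1)$ almost surely, from starting pairs arbitrarily close to $(x_*,E_*)$. Now (7.2) follows from $h\le\tau\le2h$. $\square$

*Remarks.* Suppose that a partition into $q$ column groups determines all but $\nu$ rows of a sparse Jacobian, counting the exceptional rows of all groups together. The determined rows have at most $q$ unknown entries, so $\tau\le q+\nu$. Hence an undetermined row, however long, need cost no more than one additional group. By (7.2), for the least favorable computed part, no method improves the resulting optimal index by more than a factor $2+o(1)$. This describes the trade-off between $q$ and $\nu$ raised in [16, §5] in terms of the best attainable order. It does not describe the performance of the particular algorithm given there.

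We have not determined whether $\log\tau/\tau$ gives the optimal index, within a constant factor and for the least favorable computed part, for every subspace $\mathcal S$.
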